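\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ST}{\mathbb{S}_T}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{The Exact Instability Threshold $4^{1/\lfloor n/2\rfloor}$ for Set-Membership Identification of Bilinear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
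\maketitle

\begin{abstract}
We determine how unstable an $n$-dimensional bilinear system can be before set-membership estimation under box-bounded noise can fail. The existing $\widetilde{\mathcal O}(1/\epsilon)$ guarantee requires the mean-square spectral radius to be at most $1$. We prove that the exact threshold is $4^{1/\lfloor n/2\rfloor}$. For every system below it, the feasible set reaches diameter $\epsilon$ with probability $1-\eta$ after $\mathcal O(\log(1/\eta)/\epsilon)$ samples, from any initial state and even if the state grows exponentially. At every level above it, we construct a system whose feasible set never shrinks to a point. The threshold arises because failure requires one bit of volume growth per step within at most half of the dimensions.
\end{abstract}

\section{Introduction}
Robust control of an unknown plant needs a set of models that contains the true one and shrinks quickly as data arrive. When the disturbances are bounded, set-membership estimation (SME) provides such a set by keeping every model that the data have not contradicted \cite{Bai}.

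For linear systems, least squares needs order $1/\epsilon^2$ samples to reach error $\epsilon$ in the stable case \cite{Simchowitz,Zeng}. SME needs only $\widetilde{\mathcal O}(1/\epsilon)$ when the regressors are bounded and the noise has enough mass near the boundary of a box \cite{Li}, and this dependence on $\epsilon$ is optimal up to logarithms \cite{Zeng}. The analysis has been extended to convex noise sets \cite{Xu} and to analytic nonlinear systems that are locally input-to-state stable \cite{Musavi}.

For bilinear systems, most finite-sample results concern least squares \cite{Sattar,Tutorial}. The work closest to ours is that of Yi, Lu and Yu \cite{Yi}. They prove the $\widetilde{\mathcal O}(1/\epsilon)$ bound for SME when the matrix $\tilde A$ that propagates second moments has spectral radius $\rho(\tilde A)\le1$. Their proof covers the parameter space by a net whose mesh is inversely proportional to the size of the state. This is affordable under polynomial growth, but gives no convergence under exponential growth.

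It is therefore natural to ask whether $\rho(\tilde A)\le 1$ is a limit of the proof or of the estimator. Least squares gives one point of comparison: it is inconsistent for $A=aI_2$ as soon as $a>1$ \cite{Nielsen,PM}. For SME, Hespanhol and Aswani \cite{HA} state consistency for all linear systems, without a rate. We will see that their statement needs a restriction.

In this paper, we show that the condition of \cite{Yi} can be relaxed up to
\[
\rho_n:=4^{1/\lfloor n/2\rfloor}\qquad(n\ge2)
\]
and no further. If $\rho(\tilde A)<\rho_n$, the sample complexity is $\mathcal O(\log(1/\eta)/\epsilon)$, with no logarithm in $\epsilon$ (Theorem~\ref{thm:upper}). Every value above $\rho_n$ is attained by a system for which SME is inconsistent (Theorem~\ref{thm:example}). Corollary~\ref{cor:threshold} settles the endpoint. Thus $1$ is the best constant that works in all dimensions, but it is not the best constant in any fixed dimension. Theorem~\ref{thm:upper} also removes the stability condition altogether for almost every bilinear system. The main work is the positive half, which must cover all systems below the threshold, including reducible ones with singular or noncommuting matrices. We replace fine nets by noise patterns that bring the state back to where it would have been without them. There are two costs relative to \cite{Yi}. Our constants are not explicit, and we use a lower bound on the joint noise density where \cite{Yi} assumes log-concave marginals.

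\section{Problem Setup}
This section fixes the model and the estimator, and defines the objects that take the place of persistent excitation.

\subsection{Bilinear Dynamical System Model}
Let $n,m\ge1$. The state $x_t\in\R^n$ and the input $u_t\in\R^m$ obey
\begin{equation}\label{eq:system}
x_{t+1}=M(u_t)x_t+w_t,\qquad M(u):=A+\sum\nolimits_{i=1}^m u[i]B_i .
\end{equation}
The noise lies in the known box $\W=[-1,1]^n$; any other bound $w_{\max}$ reduces to this one by rescaling the state. The initial state is independent of the inputs and the noise, and is otherwise arbitrary. Put $\bar u:=(1,u)$, $d:=n+nm$, $z_t:=\bar u_t\otimes x_t\in\R^d$ and $\Theta_\star:=[A\ B_1\ \cdots\ B_m]$, so that $x_{t+1}=\Theta_\star z_t+w_t$.

We write $M_t:=M(u_t)$ and $\Phi(t,s):=M_{t-1}\cdots M_s$, with $\Phi(s,s)=I$. Let $\mathcal A$ be the real matrix algebra generated by $I,A,B_1,\dots,B_m$. A subspace $N\subseteq\R^n$ is \emph{invariant} if $XN\subseteq N$ for all $X\in\mathcal A$. Unmarked norms are Euclidean or spectral.

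\subsection{Set-membership Identification}
After $T$ steps, SME returns
\[
\ST:=\{\Theta\in\R^{n\times d}: x_{t+1}-\Theta z_t\in\W\text{ for }0\le t<T\},
\]
whose diameter we measure in the Frobenius norm. Because $\W$ is a box, the constraints separate by rows. The feasible errors in row $j$ form the convex set
\[
\Gamma_T^j:=\{\gamma\in\R^d: |w_t[j]-\gamma^\top z_t|\le1\text{ for }0\le t<T\},
\]
which contains $0$. For $\gamma=(\gamma_0,\dots,\gamma_m)$ with $\gamma_i\in\R^n$, let $\gamma(u):=\gamma_0+\sum_i u[i]\gamma_i$. Then $\gamma^\top z_t=\gamma(u_t)^\top x_t$.

\subsection{Assumptions and Definitions}
The input assumption is the same as in \cite{Yi}.

\begin{assumption}[Input process]\label{ass:input}
The inputs are i.i.d.\ and independent of the noise, with $\E u_t=0$, $\E u_tu_t^\top=\sigma_u^2I\succ0$ and $\|u_t\|_\infty\le u_{\max}$. We denote their support by $\mathbb U$.
\end{assumption}

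\begin{assumption}[Noise process]\label{ass:noise}
The noise is i.i.d.\ with values in $\W$. There are $c_w>0$ and a full-dimensional convex polytope $\D=-\D\subseteq\W$ such that $\PP(w_t\in E)\ge c_w\vol(E)$ for all Borel $E\subseteq\D$, and $\{w\in\D:w[j]=1\}$ is a facet of $\D$ for every $j$.
\end{assumption}

Uniform and truncated Gaussian noise satisfy this with $\D=\W$. Every jointly log-concave law allowed in \cite{Yi} also satisfies it (Lemma~\ref{lem:logconcave}). The law itself need not be symmetric or log-concave.

We extend the inputs to an i.i.d.\ sequence indexed by $\Z$.

\begin{definition}[Growth rates]
Let $\tilde A:=A\otimes A+\sigma_u^2\sum_iB_i\otimes B_i$. For $1\le k\le n$, let
\[
\Lambda_k:=\lim_{t\to\infty}\frac1t\log\prod\nolimits_{i=1}^k\sigma_i(\Phi(t,0))\in[-\infty,\infty),
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ are singular values.
\end{definition}

This is the sum of the top $k$ Lyapunov exponents. The limit exists almost surely and is nonrandom, by the Furstenberg--Kesten theorem \cite{FK} applied to exterior powers. Since $\E\|\Phi(t,0)\|_F^2=\mathrm{vec}(I)^\top\tilde A^t\mathrm{vec}(I)$, Markov's inequality gives
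\begin{equation}\label{eq:lyap}
\Lambda_k\le k\Lambda_1\le\tfrac k2\log\rho(\tilde A).
\end{equation}

The remaining definitions refer to a fixed row $j$. Let $\mathbb F$ be the relative interior of the facet $\{w\in\D:w[j]=1\}$, and fix $v\in\mathbb F$. Near each point of $\mathbb F$, the set $\D$ coincides with the half-space $\{w[j]\le1\}$.

\begin{definition}[Loops and probes]
A \emph{loop} is a finitely supported sequence $y=(y_t)_{t\in\Z}$ in $\R^n$. The noise that produces it is $(\partial y)_t:=y_{t+1}-M_ty_t$. A finitely supported sequence $f$ is \emph{extremal at time $s$} if $f_s\in\mathbb F$ and $f_t\in\intr\D$ for all $t\neq s$. A loop $y$ is a \emph{probe at time $s$} if $\partial y$ is extremal at $s$.
\end{definition}

If $f$ is extremal at $s$ and a finitely supported $f'$ is uniformly close enough to $f$, then $f'/f'_s[j]$ is extremal at $s$. We call this step \emph{rescaling}.

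\begin{definition}[Tests]\label{def:test}
Let $\gamma^*\in\R^d$ be a unit vector and $q$ a positive integer. An input word $(u_0,\dots,u_{L-1})$ is a \emph{$q$-test for $\gamma^*$} if there are probes $y^1,\dots,y^q$ at times $s_1,\dots,s_q$, all vanishing outside $\{1,\dots,L-1\}$, and noise sequences $\omega^1,\dots,\omega^q\in(\R^n)^L$, called \emph{drifts}, with the following properties.
\begin{enumerate}
\item[\textup{(T1)}] For all $i,l$ and $b\in\{\pm1\}$, we have $\omega^i_{s_l}=0$, and $\D^L$ contains every $w$ such that $\|w-\omega^i-b\,\partial y^l\|_\infty\le1/q$ and $b\,w_{s_l}[j]\le1$.
\item[\textup{(T2)}] For every $x\in\R^n$ there is an index $i(x)$ such that the trajectory $\bar x$ started at $\bar x_0=x$ and driven by $\omega^{i(x)}$ satisfies
\[
\max_l\Big\{|\gamma(u_{s_l})^\top\bar x_{s_l}|-\gamma(u_{s_l})^\top y^l_{s_l}\Big\}\ge\frac1q
\quad\text{whenever }\|\gamma-\gamma^*\|\le\frac1q .
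\]
\end{enumerate}
\end{definition}

Probes and drifts may be repeated, so a $q$-test is also a $q'$-test for $q'>q$. Condition (T2) covers all initial states, which is why the size of the state will not enter our bounds. By the Tarski--Seidenberg theorem and semialgebraic choice \cite{vdD}, the $q$-tests of length $L$ form a Borel set, and the probes, drifts and index $i(x)$ can be chosen measurably.

\section{Finite Sample Analysis}
We first ask when the extreme disturbance $v$ can be undone by later disturbances. For an invariant subspace $N$, let $K_t=K_t(N)$ be the set of states at time $t$ that can be steered into $N$ by a finite, nonempty sequence of disturbances in $\intr\D$. This set depends only on $u_t,u_{t+1},\dots$. It is symmetric and contains $N$. It is convex, because steering sequences can be padded with zeros. The condition $x\in K_t$ is open in $x$ and the inputs jointly, because the last disturbance can be adjusted. In particular, the gauge of $K_t$ is a measurable random seminorm.

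Let $S_t\supseteq N$ be the largest subspace contained in $K_t$. Then $K_t+S_t=K_t$, and $K_t$ is bounded modulo $S_t$. The next lemma uses a volume count of the kind familiar from data-rate theorems \cite{NE}.

\begin{lemma}[One bit per step]\label{lem:bit}
For each invariant $N$ there is a nonrandom integer $k=k(N)\le n-\dim N$ such that, almost surely, every $S_t$ has codimension $k$ and $M_t$ induces a bijection $\R^n/S_t\to\R^n/S_{t+1}$. If $\PP(v\in K_1)=0$, then
\begin{enumerate}
\item[\textup{(i)}] $k\ge1$ and $\Lambda_k\ge\log2$, with strict inequality if $k\ge2$;
\item[\textup{(ii)}] for every $u\in\mathbb U$, the eigenvalues of $M(u)$ satisfy $\prod_i\max\{1,|\lambda_i(M(u))|\}\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K_{t+1}$ is open, $K_{t+1}+\intr\D=K_{t+1}+\D$. Separating the first disturbance therefore gives
\begin{equation}\label{eq:rec}
K_t=\{x:M_tx\in K_{t+1}+\D\}.
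\end{equation}
As $\D$ is bounded, it follows that $S_t=\{x:M_tx\in S_{t+1}\}$. Hence the induced map $\bar M_t:\R^n/S_t\to\R^n/S_{t+1}$ is injective, and the codimension of $S_t$ is nondecreasing in $t$. It is also stationary, so it is almost surely constant in $t$. By ergodicity it is nonrandom. This proves the first claim.

Suppose $\PP(v\in K_1)=0$. Then almost surely $v\notin K_t$ for all $t$, so $k\ge1$. Identify $\R^n/S_t$ with $S_t^\perp$, use bars for projections, and put $V_t:=\vol_k(\bar K_t)\in(0,\infty)$. By \eqref{eq:rec},
\begin{equation}\label{eq:vol}
|\det\bar M_t|\,V_t=\vol_k(\bar K_{t+1}+\bar\D)=:r_tV_{t+1}.
\end{equation}
The two translates $\bar K_{t+1}\pm\bar v$ lie in $\bar K_{t+1}+\bar\D$. They are disjoint, because $K_{t+1}$ is symmetric and convex and does not contain $v$. Thus $r_t\ge2$. If $k\ge2$, take a nonzero linear functional that vanishes at $\bar v$. Its supremum over $\bar K_{t+1}+\bar\D$ exceeds its supremum over the two translates, so $r_t>2$.

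The product $\bar M_{t-1}\cdots\bar M_0$ is $\Phi(t,0)$ restricted to $S_0^\perp$ and projected onto $S_t^\perp$. Therefore
\[
\frac1t\log\prod\nolimits_{i=1}^k\sigma_i(\Phi(t,0))\ge\frac1t\sum\nolimits_{s=0}^{t-1}\log r_s+\frac{\log V_t-\log V_0}{t}.
\]
The last term tends to $0$ in probability, since the $V_t$ are identically distributed. The ergodic theorem gives $\Lambda_k\ge\E\log r_0$, which proves (i).

For (ii), consider the constant input sequence $u\in\mathbb U$. Each of its neighborhoods in the product topology has positive probability, and $v\in K_1$ is an open condition. So $v\notin K_1$ for this sequence. Here $K_t$ and $S_t$ do not depend on $t$, and \eqref{eq:vol} gives $|\det\bar M_0|\ge2$. This determinant is a product of some of the eigenvalues of $M(u)$.
\end{proof}

Next, we show that tests exist unless the expanding quotient $\R^n/S_t$ is matched by an invariant subspace $N$ of at least the same dimension. This is the source of the exponent $\lfloor n/2\rfloor$.

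\begin{lemma}[Existence of tests]\label{lem:tests}
Suppose that every invariant $N\ne\R^n$ satisfies
\begin{equation}\label{eq:alt}
\PP(v\in K_1(N))>0\qquad\text{or}\qquad k(N)>\dim N .
\end{equation}
Then for every unit vector $\gamma^*$ there are $L$ and $q$ such that $(u_0,\dots,u_{L-1})$ is a $q$-test for $\gamma^*$ with positive probability.
\end{lemma}

\noindent\textit{Proof Sketch.} Take a nonzero value $g=\gamma^*(u^*)$, and let $N$ be the largest invariant subspace orthogonal to $g$. If $v$ can be steered into $N$, we cancel what remains by a loop inside $N$, which $g$ does not see. This produces a probe with $g^\top y_0<0$, which suffices for (T2). If instead $k(N)>\dim N$, we use small drifts to displace the state far in $k(N)$ directions. A dimension count shows that one of the resulting states gives a large output for all functionals near $g$ at once. Section~\ref{app:tests} contains the full proof.

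\medskip
A test rules out a whole neighborhood of error directions.

\begin{lemma}[Elimination]\label{lem:elim}
If $(u_0,\dots,u_{L-1})$ is a $q$-test for $\gamma^*$ with positive probability, then there are $C,c>0$, independent of $x_0$, such that for all $T\ge1$ and $\epsilon\in(0,1]$,
\[
\PP\big(\exists\gamma:\ \|\gamma-\gamma^*\|\le1/q,\ \epsilon\gamma\in\Gamma_T^j\big)\le Ce^{-c\epsilon T}.
\]
\end{lemma}

\noindent\textit{Proof Sketch.} We represent the noise so that a constant fraction of the time blocks carry a randomly chosen probe with a random sign. Since a probe returns to zero, these choices have no effect on other blocks. Conditionally on everything else they are independent, and it remains to count the cells of a fixed hyperplane arrangement. Section~\ref{app:elim} contains the full proof.

\medskip
Together, the three lemmas give the convergence guarantee.

\begin{theorem}[Sample complexity below the threshold]\label{thm:upper}
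Let Assumptions~\ref{ass:input} and~\ref{ass:noise} hold, together with any one of the following conditions:
\begin{enumerate}
\item[\textup{(a)}] $\Lambda_k\le\log2$ for every integer $1\le k\le n/2$, with strict inequality when $k=1$;
\item[\textup{(b)}] the only invariant subspaces are $\{0\}$ and $\R^n$;
\item[\textup{(c)}] $\prod_i\max\{1,|\lambda_i(M(u))|\}<2$ for some $u\in\mathbb U$.
\end{enumerate}
Then there are $C,c>0$, depending on the system and the two laws but not on $x_0$, such that
\begin{equation}\label{eq:main}
\PP(\diam(\ST)>\epsilon)\le Ce^{-c\epsilon T}\qquad\text{for all }T\ge1,\ \epsilon\in(0,1].
\end{equation}
Thus $T\ge\log(C/\eta)/(c\epsilon)$ samples suffice for confidence $1-\eta$. Condition \textup{(a)} holds if $n=1$, if $\rho(\tilde A)<\rho_n$, or if $n\ge4$ and $\rho(\tilde A)=\rho_n$.
\end{theorem}

\begin{proof}
Fix a row $j$. We verify \eqref{eq:alt}. Let $N\ne\R^n$ be invariant with $\PP(v\in K_1(N))=0$, and put $k=k(N)$. Under (a), Lemma~\ref{lem:bit}(i) forces $k>n/2$, so $\dim N\le n-k<k$. Under (b), $\dim N=0<k$. Under (c), Lemma~\ref{lem:bit}(ii) shows that there is no such $N$.

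Lemmas~\ref{lem:tests} and~\ref{lem:elim} now apply to a ball around every unit vector, and finitely many of these balls cover the sphere. If $\Gamma^j_T$ contains a vector of norm at least $\epsilon$, then by convexity it contains one of norm exactly $\epsilon$. This event therefore has probability at most $C'e^{-c'\epsilon T}$ for some $C',c'>0$. Finally, $\diam(\ST)>\epsilon$ implies that some $\Gamma_T^j$ contains a vector of norm at least $\epsilon/(2\sqrt n)$. A union bound over the rows gives \eqref{eq:main}. The last assertion follows from \eqref{eq:lyap}.
\end{proof}

Condition (b) holds for Lebesgue-almost every $\Theta_\star$: it suffices that $A$ have distinct eigenvalues and that $B_1$ have no zero entry in a complex eigenbasis of $A$. Condition (c) holds whenever $0\in\mathbb U$ and $\rho(A)\le1$. So for truncated Gaussian inputs, as in the experiment of \cite{Yi}, a marginally stable $A$ is enough and the matrices $B_i$ may be arbitrary.

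\section{Counterexample Above the Threshold}
We now construct systems that just violate condition (a). Each consists of two copies of one expanding block. A suitable combination of the copies stays bounded and is a function of the \emph{future} noise. This forward representation is the known cause of the inconsistency of least squares \cite{Nielsen,PM}. To defeat SME, the combination must also cancel the current disturbance without pushing the residual out of the box. A weighted cyclic shift achieves this as soon as its determinant exceeds $2$ in absolute value.

\begin{theorem}[Inconsistency above the threshold]\label{thm:example}
Let $n\ge2$ and $\varrho>\rho_n$, and let Assumption~\ref{ass:input} hold. There are a system \eqref{eq:system} with $B_1\neq0$ and $\rho(\tilde A)=\varrho$, a number $\epsilon_0>0$, and a nonempty open set of initial states from which
\begin{equation}\label{eq:fail}
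\diam(\ST)\ge\epsilon_0\quad\text{for all }T
\end{equation}
holds for every input sequence in $\mathbb U$ and every noise sequence in $\W$. Under Assumption~\ref{ass:noise}, \eqref{eq:fail} also holds with positive probability from $x_0=0$.
\end{theorem}

\begin{proof}
Put $\nu:=\lfloor n/2\rfloor$ and $a:=\varrho^{\nu/2}>2$. For $\mu>0$, define vectors in $\R^\nu$ by $f_0=e_1$, $f_i=\mu e_{i+1}$ for $0<i<\nu$, and $f_\nu=e_1/a$. Define $G$ by $G^\top f_i=f_{i+1}$ for $0\le i<\nu$, and let $Q:=G^{-1}$. Then $Q$ is a weighted cyclic shift with $Q^\nu=aI$, and
\[
\sum\nolimits_{i\ge1}\|(G^\top)^ie_1\|_1=\frac{1+a(\nu-1)\mu}{a-1}.
\]
Since $a>2$, we can fix $\mu$ so that this sum is less than $1$. Define the system by
\[
M(u):=\theta(u)\diag(Q,Q),\qquad\theta(u):=\frac{1+\beta u[1]}{\sqrt{1+\beta^2\sigma_u^2}},
\]
with a zero row and column appended if $n$ is odd. As $\E\theta(u_t)^2=1$, we have $\rho(\tilde A)=a^{2/\nu}=\varrho$. Let $\theta_-:=\min_{\mathbb U}\theta$. For small enough $\beta>0$ we have $\theta_->0$ and
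\[
h:=\sum\nolimits_{i\ge1}\theta_-^{-i}\|(G^\top)^ie_1\|_1<1,\qquad
H:=\sum\nolimits_{i\ge0}\theta_-^{-i}\|G^i\|_\infty<\infty,
\]
where $\|\cdot\|_\infty$ is the induced matrix norm.

Write $x'_t,x''_t$ and $w'_t,w''_t$ for the two blocks of the state and the noise. Let $\pi(t,s):=\theta(u_s)\cdots\theta(u_{t-1})$, and define
\[
\xi':=x'_0+\sum\nolimits_{s\ge0}\frac{G^{s+1}w'_s}{\pi(s+1,0)},
\]
and likewise $\xi''$. Solving \eqref{eq:system} gives
\[
x'_t=\pi(t,0)Q^t\xi'-\sum\nolimits_{i\ge0}\frac{G^{i+1}w'_{t+i}}{\pi(t+i+1,t)},
\]
and the same formula holds for $x''_t$. Suppose that a matrix $F$ satisfies
\begin{equation}\label{eq:F}
FQ=QF,\qquad F\xi''=\xi',\qquad\|F\|_\infty<(1-h)/H .
\end{equation}
Then the growing terms cancel in $x'_t-Fx''_t$. Consider the model obtained by subtracting $\theta(u)e_1^\top Q(x'-Fx'')$ from the first coordinate of $M(u)x$. It is bilinear because $\theta$ is affine. Its distance from $\Theta_\star$ is at least $\epsilon_0:=\theta(0)\|Q^\top e_1\|$. Its residual in the first coordinate is
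\begin{equation}\label{eq:res}
w_t[1]+\theta(u_t)e_1^\top Q(x'_t-Fx''_t)
=-\sum_{i\ge1}\frac{e_1^\top G^iw'_{t+i}}{\pi(t+i+1,t+1)}
+\sum_{i\ge0}\frac{e_1^\top G^iFw''_{t+i}}{\pi(t+i+1,t+1)} .
\end{equation}
This is at most $h+H\|F\|_\infty<1$ in absolute value. The other residuals are unchanged, so the model lies in every $\ST$.

It remains to arrange \eqref{eq:F}. The vectors $e_1,Qe_1,\dots,Q^{\nu-1}e_1$ form a basis. So for $(\xi',\xi'')$ near $(0,e_1)$ there is a unique $F=\sum_{i<\nu}c_iQ^i$ with $F\xi''=\xi'$. It depends continuously on $(\xi',\xi'')$ and vanishes when $\xi'=0$. By homogeneity, \eqref{eq:F} is solvable on a nonempty open cone $\mathcal C\subseteq\R^{2\nu}$. Such a cone contains balls of every radius, and $\|(\xi',\xi'')-(x'_0,x''_0)\|_\infty\le H$ always. This gives the open set of initial states.

If $x_0=0$, then $\theta(u_0)(\xi',\xi'')$ equals $(Gw'_0,Gw''_0)$ plus a uniformly convergent series in $w_1,w_2,\dots$. Choose $w^*\in\intr\D$ for which this first term lies in $\mathcal C$. If $r$ is large, $w_0$ is close to $w^*$, and $w_1,\dots,w_r$ are close to $0$, then $(\xi',\xi'')\in\mathcal C$. This event has positive probability.
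\end{proof}

The proof also works with $\beta=0$, and the surviving model is then linear. So the consistency statement in \cite[Theorem~1]{HA} cannot hold for all systems under box noise. Rejecting each fixed wrong model is not enough, since the surviving model depends on the entire noise sequence. The unstable matrix used in \cite{HA} for the comparison with least squares has $n=4$ and $\rho(A)^2=1.21<\rho_4=2$, so Theorem~\ref{thm:upper} does cover that experiment.

\begin{corollary}[Exact threshold]\label{cor:threshold}
Fix any input and noise laws satisfying Assumptions~\ref{ass:input} and~\ref{ass:noise}. For $n\ge4$, every system with $\rho(\tilde A)\le\varrho$ satisfies a bound \eqref{eq:main} uniformly in $x_0$ if and only if $\varrho\le4^{1/\lfloor n/2\rfloor}$. For $n\in\{2,3\}$, this holds if and only if $\varrho<4$.
\end{corollary}

\begin{proof}
Only $n\in\{2,3\}$ with $\varrho=4$ remains. Use the construction above with $Q=2$ and $\beta=0$. Given $T$, take $(x'_0,x''_0)=(0,2^T+1)$, and set $w_t=0$ for $t\ge T$, which does not change $\ST$. Then $F=\xi'/\xi''$ satisfies $|F|\le2^{-T}$, and \eqref{eq:res} is at most $(1-2^{1-T})+2|F|\le1$ in absolute value. Hence $\diam(\ST)\ge2$ from this initial state.
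\end{proof}

Below the threshold, no estimator improves the dependence on $\epsilon$ and $\eta$ for all systems. This follows from a two-point argument like that of \cite{Zeng}. Take uniform noise, $x_0=0$, $B_i=0$ and $A=\diag(\alpha,\sqrt\varrho,0,\dots,0)$, where $\varrho\ge1$, $\epsilon\le1/6$ and $\alpha\in\{0,3\epsilon\}$. The two laws of the data agree on the event $\{\max_{t\le T}|x_t[1]|\le1-3\epsilon\}$, which has probability $(1-3\epsilon)^T\ge e^{-6\epsilon T}$. Error at most $\epsilon$ with confidence $1-\eta$ on both systems thus requires $T\ge\log(1/(2\eta))/(6\epsilon)$.

\section{Conclusion}
We located the point at which set-membership identification of bilinear systems under box noise can break down. The sample complexity is $\mathcal O(\log(1/\eta)/\epsilon)$ whenever $\rho(\tilde A)<4^{1/\lfloor n/2\rfloor}$, and above this value the estimator can be inconsistent. Our constants come from compactness arguments. Finding their dependence on the dimensions and on the distance to the threshold remains open, as does the extension to noise that only has log-concave marginals.

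\section{Appendix}

\subsection{Lemma~\ref{lem:tests}: Existence of tests}\label{app:tests}
We need two auxiliary lemmas. The first says that any finite noise pattern becomes the noise of a loop after an arbitrarily small correction, if the correction may act both before and after it. Its proof adapts Pastur's argument that a fixed energy is almost surely not an eigenvalue of a one-dimensional ergodic operator \cite{Pastur}.

\begin{lemma}[Closing a loop]\label{lem:close}
Almost every input sequence has the following property. For every invariant $N$, every finitely supported $f:\Z\to N$ and every $\delta>0$, there is a loop $y$ with values in $N$ such that $\sup_t\|(\partial y)_t-f_t\|<\delta$.
\end{lemma}

\begin{proof}
Fix a quotient $E=N/N'$ of invariant subspaces, with an inner product. The map $\partial$ is a bounded operator on $\ell^2(\Z;E)$. The orthogonal complement of its range consists of the square-summable solutions of $\psi_{t-1}=M_t^*\psi_t$, where $M_t^*$ is the adjoint of the action on $E$. The value $\psi_t$ determines all earlier values. So finitely many linearly independent solutions have linearly independent values at all large $t$, and the complement has dimension at most $n$.

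Let $\Pi$ be the orthogonal projection onto this complement. It is measurable, being the strong limit of $(I-\alpha\partial\partial^*)^r$ as $r\to\infty$ for a small constant $\alpha>0$. The traces of its diagonal blocks $\Pi_{tt}$, $t\in\Z$, are nonnegative and identically distributed, and their sum is at most $n$. Their common expectation must be zero. Hence $\partial$ almost surely has dense range in $\ell^2(\Z;E)$.

Apply this to the finitely many factors of one composition series of the $\mathcal A$-module $\R^n$. By the Jordan--H\"older theorem, each composition factor of any invariant $N$ is isomorphic to one of them. Moreover, dense range for $N'$ and for $N/N'$ implies dense range for $N$. So, outside a single null set, $\partial$ has dense range in $\ell^2(\Z;N)$ for all invariant $N$. The claim follows because loops are dense in $\ell^2(\Z;N)$.
\end{proof}

For $g,h,x\in\R^n$, define
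\[
N_g:=\{x:g^\top Xx=0\text{ for all }X\in\mathcal A\},\qquad
[h,x]:=\max_{X\in\mathcal A,\ \|X\|\le1}|h^\top Xx| .
\]
The subspace $N_g$ is invariant and orthogonal to $g$. The second lemma is a dimension count, in the spirit of rank arguments for locally linearly dependent operators \cite{BS}. Its constant is uniform over the base point $x$, however large.

\begin{lemma}[No simultaneous cancellation]\label{lem:half}
Let $\zeta_1,\dots,\zeta_k$ be linearly independent modulo $N_g$, where $k>\dim N_g$, and put $\zeta_0=0$. There is $\kappa>0$ such that, for every $x\in\R^n$, some $i\in\{0,\dots,k\}$ satisfies
\[
[h,x+\zeta_i]\ge\kappa\quad\text{for all }h\text{ with }\|h-g\|\le\kappa .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of tuples $(x,h_0,\dots,h_k)$ along which $h_i\to g$ and $[h_i,x+\zeta_i]\to0$ for each $i$. For each fixed $X\in\mathcal A$, we then have
\begin{equation}\label{eq:lim}
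h_0^\top Xx\to0,\qquad(h_i-h_0)^\top Xx\to-g^\top X\zeta_i .
\end{equation}
The space $\{X^\top g:X\in\mathcal A\}=N_g^\perp$ has dimension $k'=n-\dim N_g$. Choose a basis $X_1^\top g,\dots,X_{k'}^\top g$ of it. Since $k+k'>n$, each tuple satisfies a relation
\[
\sum\nolimits_{l=1}^{k'}\alpha_lX_l^\top h_0+\sum\nolimits_{i=1}^k\beta_i(h_i-h_0)=0,\qquad\|(\alpha,\beta)\|=1 .
\]
Pass to a subsequence along which $(\alpha,\beta)\to(\alpha^*,\beta^*)$. The limit of the relation is $\sum_l\alpha_l^*X_l^\top g=0$, so $\alpha^*=0$. Now take the inner product of the relation with $Xx$ before passing to the limit. Since $X_lX\in\mathcal A$, \eqref{eq:lim} gives $g^\top X\sum_i\beta^*_i\zeta_i=0$ for all $X\in\mathcal A$. Thus $\sum_i\beta_i^*\zeta_i\in N_g$, so $\beta^*=0$. This contradicts $\|(\alpha^*,\beta^*)\|=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
There are countably many choices of $L$, $q$ and a starting time, and the inputs are stationary. It therefore suffices to find a set of input sequences of positive probability, each of which contains a test for $\gamma^*$ in some window.

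We have $\E\|\gamma^*(u_0)\|^2>0$. By Fubini's theorem, we can choose $u^*\in\mathbb U$ such that $g:=\gamma^*(u^*)\ne0$ and the property in Lemma~\ref{lem:close} holds for almost every sequence with $u_0$ set to $u^*$. Let $N:=N_g\ne\R^n$. We treat the two cases of \eqref{eq:alt} separately.

\subsubsection{The case $\PP(v\in K_1(N))>0$}
The event $\{v\in K_1\}$ does not involve $u_0$. So there is a sequence in $\mathbb U^{\Z}$ with $u_0=u^*$, with $v\in K_1$, and with the property in Lemma~\ref{lem:close}. Choose $\beta>0$ so small that $-\beta g\in\intr\D$ and $v-\beta M_0g\in K_1$. Set
\[
y_t=0\ \ (t<0),\qquad y_0=-\beta g,\qquad y_1=M_0y_0+v .
\]
Continue with disturbances in $\intr\D$ until $y_r\in N$, and set $y_t=0$ for $t>r$.

The sequence $\partial y$ becomes extremal at time $0$ if its entry $(\partial y)_r=-M_ry_r\in N$ is replaced by zero. By Lemma~\ref{lem:close}, adding a loop with values in $N$ achieves this up to an arbitrarily small uniform error. The addition does not change $g^\top y_0$. After rescaling, we obtain a probe $y$ at time $0$ with
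\[
\gamma^*(u_0)^\top y_0<0 .
\]
Only finitely many inputs affect $\partial y$. If they are perturbed slightly, then $y$ is still a probe after rescaling, and the inequality persists. So such a probe exists on a neighborhood of our sequence, and this neighborhood has positive probability. For each sequence in it, the probe and the zero drift satisfy (T1) and (T2) on a long enough window, for large enough $q$.

\subsubsection{The case $k(N)>\dim N$}
\emph{Step 1: a word that observes the whole algebra.} Let
\[
E_r:=\operatorname{span}\{\bar u_s\otimes\Phi(s,0):0\le s<r\}\subseteq\R^{d\times n}.
\]
Let $d^*$ be the largest value that any $\dim E_r$ takes with positive probability, and fix $r$ with $\PP(\dim E_r=d^*)>0$. For almost every $(u_0,\dots,u_{r-1})$ in this event and every $s\ge r$, maximality gives
\[
\bar u_s\otimes M_{s-1}\cdots M_r\Phi(r,0)\in E_r\quad\text{for almost every }(u_r,\dots,u_s).
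\]
Index the coordinates of $\bar u$ by $0,\dots,m$, and put $B_0:=A$. Multiply by $\bar u_r[i_r]\cdots\bar u_s[i_s]$ and average over $u_r,\dots,u_s$. Since $\E\bar u_t\bar u_t^\top$ is diagonal and positive definite, we get $e_{i_s}\otimes B_{i_{s-1}}\cdots B_{i_r}\Phi(r,0)\in E_r$. Hence $\bar u^*\otimes X\Phi(r,0)\in E_r$ for all $X\in\mathcal A$. Using $\gamma^\top(\bar u\otimes Y)x=\gamma(u)^\top Yx$, we obtain a constant $C_0>0$, depending on the word, such that
\begin{equation}\label{eq:obs}
[\gamma(u^*),\Phi(r,0)x]\le C_0\max_{0\le s<r}|\gamma(u_s)^\top\Phi(s,0)x|\qquad\text{for all }\gamma,x .
\end{equation}
From now on, fix an input sequence for which \eqref{eq:obs}, the first claim of Lemma~\ref{lem:bit} for $N$, and the property in Lemma~\ref{lem:close} all hold. Such sequences have positive probability.

\emph{Step 2: the probes.} Lemma~\ref{lem:close} for the subspace $\R^n$, followed by rescaling, gives a probe $y^s$ at each time $0\le s<r$. Put
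\[
R_0:=1+\max_{0\le s<r}\ \max_{\|\gamma\|\le2}|\gamma(u_s)^\top y^s_s| .
\]
Choose $\delta>0$ so that each $(\partial y^s)_t$ with $t<0$ is at distance more than $\delta$ from the boundary of $\D$.

\emph{Step 3: large displacements from small noise.} Let $\ell(x)$ be the infimum of $\sup_t\|\omega_t\|$ over finitely supported $(\omega_t)_{t<0}$ with $\sum_{t<0}\Phi(0,t+1)\omega_t=x$. This is a seminorm on $\R^n$. Let $Z$ be its kernel. We claim that $Z+S_0=\R^n$.

Let $\phi$ be a linear functional that vanishes on $Z+S_0$. Then $|\phi|\le C'\ell$ on $\R^n$ and $|\phi|\le C'$ on $K_0$, for some $C'$. Given $x$ and $\delta'>0$, take a loop $y$ such that $\partial y$ is uniformly within $\delta'$ of the sequence equal to $x$ at time $-1$ and zero elsewhere. The negative times show that $\ell(y_0-x)\le\delta'$. The remaining times steer $y_0$ to $0$ by disturbances of norm at most $\delta'$, so $y_0\in C''\delta'K_0$ with $C''$ depending only on $\D$. Thus $|\phi(x)|\le C'(1+C'')\delta'$. Letting $\delta'\to0$ gives $\phi=0$, which proves the claim.

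\emph{Step 4: the drifts.} Let $k=k(N)$. By Step 3, there are $\xi_1,\dots,\xi_k\in Z$ that are linearly independent modulo $S_0$. Put $\xi_0=0$ and $\zeta_i:=\Phi(r,0)\xi_i$. By Lemma~\ref{lem:bit}, the vectors $\zeta_1,\dots,\zeta_k$ are independent modulo $S_r$, and hence modulo $N$. Take $\kappa$ from Lemma~\ref{lem:half}, and set $R_1:=C_0R_0/\kappa$. Since $\ell(R_1\xi_i)=0$, there is a drift $\omega^i$, finitely supported on the negative times and with entries of norm at most $\delta$, that steers the zero state to $R_1\xi_i$ at time $0$.

Choose a window, starting at some time $-L_1$, that contains the supports of all probes and drifts in its interior. The choice of $\delta$ gives (T1) for large $q$. Given a state $x$ at time $-L_1$, let $i$ be the index that Lemma~\ref{lem:half} assigns to the point $\Phi(r,-L_1)x/R_1$. The trajectory driven by $\omega^i$ satisfies $\bar x_s=\Phi(s,0)\bar x_0$ for $s\ge0$, and
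\[
\Phi(r,0)\bar x_0=\Phi(r,-L_1)x+R_1\zeta_i .
\]
If $q$ is large and $\|\gamma-\gamma^*\|\le1/q$, then $\|\gamma(u^*)-g\|\le\kappa$. So \eqref{eq:obs} gives
\[
\max_{0\le s<r}|\gamma(u_s)^\top\bar x_s|\ge R_1\kappa/C_0=R_0 .
\]
By the definition of $R_0$, the maximum in (T2) is at least $1$. The window is therefore a test.
\end{proof}

\subsection{Lemma~\ref{lem:elim}: Elimination}\label{app:elim}
The proof combines a splitting of the noise law, as in \cite{Nummelin}, with the counting of half-space patterns, as in \cite{Cover}.

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
\emph{Step 1: a component of the noise law.} Let $0<\delta\le1/(3q)$ be a constant, fixed in Step 2. Given a $q$-test, draw independently and uniformly an index $I\in\{1,\dots,q\}$, a perturbation $\chi\in[-\delta,\delta]^{nL}$, a slack $\tau\in[0,\delta]$, and a \emph{label} $(l,b)\in\{1,\dots,q\}\times\{\pm1\}$. Set
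\begin{equation}\label{eq:split}
w:=\omega^I+\chi+b\alpha\,\partial y^l,\qquad\alpha:=1-\tau-b\chi_{s_l}[j].
\end{equation}
Then $b\,w_{s_l}[j]=1-\tau$ and $\alpha\in[1-2\delta,1+\delta]$. Since $\|\partial y^l\|_\infty\le1$, condition (T1) gives $w\in\D^L$.

Given $(I,l,b)$, the pair $(\chi,\alpha)$ has density at most $(2\delta)^{-nL}\delta^{-1}$. Integrating over $\alpha$ shows that $w$ has density at most $3(2\delta)^{-nL}$. By Assumption~\ref{ass:noise}, the law of $L$ consecutive disturbances is therefore a mixture in which the law of \eqref{eq:split} has weight $p:=c_w^L(2\delta)^{nL}/4$.

Divide time into blocks of length $L$. For each block, independently draw the input word, a coin with success probability $p$, the variables $(I,\chi,\tau)$, a label, and an auxiliary uniform variable. If the word is a $q$-test and the coin succeeds, use \eqref{eq:split} as the noise. If it is a $q$-test and the coin fails, use the auxiliary variable to sample the other component of the mixture. If it is not a $q$-test, use that variable to sample the original noise law. The inputs and noise so generated have the correct joint law.

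\emph{Step 2: labels have only local effects.} In a block that uses \eqref{eq:split}, with time counted from the start of the block,
\[
x_t=\bar x_t+\hat\chi_t+b\alpha y^l_t .
\]
Here $\bar x$ is the trajectory from the block's initial state under the drift $\omega^I$, and $\hat\chi$ is the response to $\chi$ from the zero state. Since $y^l_L=0$, the final state of the block does not depend on its label. Let $\mathcal G$ be the $\sigma$-algebra generated by $x_0$ and all the drawn variables except the labels. By induction, the initial state of every block is $\mathcal G$-measurable. The labels are i.i.d.\ and independent of $\mathcal G$.

The inputs are bounded, $y^l_0=0$ and $\|\partial y^l\|_\infty\le1$. Hence there is $C_1$, depending only on $L$, $u_{\max}$ and the system, such that
\[
\big|\gamma(u_t)^\top\big(\hat\chi_t+b(\alpha-1)y^l_t\big)\big|\le C_1\delta\qquad(\|\gamma\|\le2,\ 0\le t<L).
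\]
Fix $\delta$ so that also $C_1\delta\le1/(2q)$.

\emph{Step 3: active blocks.} Call a block \emph{active} if it uses \eqref{eq:split}, if $I=i(x)$ for its initial state $x$, and if $\tau\le\epsilon\delta$. This event is $\mathcal G$-measurable. Given $x_0$ and the earlier blocks, it has probability $p'\epsilon$, where $p':=(p/q)\,\PP(\text{the word is a $q$-test})>0$. So the number $J$ of active blocks among the first $\lfloor T/L\rfloor$ is binomial.

Let $\|\gamma-\gamma^*\|\le1/q$. In an active block, at time $s=s_l$,
\[
b\big(w_s[j]-\epsilon\gamma^\top z_s\big)\ge1-\epsilon\delta+\epsilon\Big(-b\,\gamma(u_s)^\top\bar x_s-\gamma(u_s)^\top y^l_s-\frac1{2q}\Big).
\]
Say that a label \emph{rejects} $\gamma$ if it makes the left side greater than $1$. By (T2), some label makes the right side at least $1-\epsilon\delta+\epsilon/(2q)>1$. So in each active block, at least one of the $2q$ labels rejects $\gamma$. If the drawn label rejects $\gamma$, then $\epsilon\gamma\notin\Gamma^j_T$.

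\emph{Step 4: counting.} Condition on $\mathcal G$. For each active block and each possible label, the rejected vectors form a fixed open half-space of $\R^d$, possibly empty or the whole space. These $2qJ$ sets produce at most $\sum_{i\le d}\binom{2qJ}{i}\le(2qJ+1)^d$ membership patterns. For a pattern attained in the ball $\|\gamma-\gamma^*\|\le1/q$, the probability that no drawn label rejects it is at most $(1-1/(2q))^J$. The conditional probability of the event in the lemma is therefore at most
\[
(2qJ+1)^de^{-J/(2q)}\le C_2e^{-J/(4q)},
\]
where $C_2$ depends only on $q$ and $d$. Finally,
\[
\E e^{-J/(4q)}\le\exp\big(-(1-e^{-1/(4q)})\,p'\epsilon\lfloor T/L\rfloor\big),
\]
which gives the stated bound. None of the constants depends on $x_0$.
\end{proof}

\subsection{Lemma~\ref{lem:logconcave}: Log-concave noise}
\begin{lemma}[Log-concave noise]\label{lem:logconcave}
Suppose that $w_t$ takes values in $\W$ and has an even log-concave density. Suppose also that, for some $c>0$, we have $\PP(w_t[j]\ge1-\varepsilon)\ge c\varepsilon$ for all $j$ and all small $\varepsilon>0$. Then its law satisfies Assumption~\ref{ass:noise}.
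\end{lemma}

\begin{proof}
Take the upper semicontinuous version $f$ of the density. It is bounded and vanishes outside $\W$. Let $f_j(s)$ be its integral over the hyperplane $\{w[j]=s\}$. The hypothesis gives $\limsup_{s\uparrow1}f_j(s)\ge c$, so the reverse Fatou lemma gives $f_j(1)\ge c$. For small $c_w>0$, the symmetric convex set $\{f\ge c_w\}$ therefore meets each hyperplane $\{w[j]=1\}$ in a set of positive $(n-1)$-dimensional volume. Choose an $(n-1)$-simplex in each of these intersections, and let $\D$ be the convex hull of the simplices and their negatives.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bai} E.-W. Bai, H. Cho, and R. Tempo, ``Convergence properties of the membership set,'' \emph{Automatica}, vol.~34, pp.~1245--1249, 1998.
\bibitem{Simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{COLT}, 2018.
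\bibitem{Zeng} X. Zeng, J. Yu, and N. Ozay, ``System identification under bounded noise: Optimal rates beyond least squares,'' arXiv:2503.16817, 2025.
\bibitem{Li} Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, ``Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis,'' in \emph{ICML}, 2024.
\bibitem{Xu} H. Xu and Y. Li, ``On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets,'' arXiv:2406.00574, 2024.
\bibitem{Musavi} N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.
\bibitem{Sattar} Y. Sattar, S. Oymak, and N. Ozay, ``Finite sample identification of bilinear dynamical systems,'' in \emph{IEEE CDC}, 2022.
\bibitem{Tutorial} Y. Sattar, Y. Jedra, R. Str\"asser, F. Allg\"ower, M. Fazel, and S. Dean, ``Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems,'' arXiv:2609.22338, 2026.
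\bibitem{Yi} H. Yi, C. Lu, and J. Yu, ``Achieving $\widetilde{\mathcal O}(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises,'' arXiv:2603.20819, 2026.
\bibitem{Nielsen} B. Nielsen, ``Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination,'' Nuffield College working paper, 2008.
\bibitem{PM} P. C. B. Phillips and T. Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol.~29, pp.~808--837, 2013.
\bibitem{HA} P. Hespanhol and A. Aswani, ``Statistical consistency of set-membership estimator for linear systems,'' \emph{IEEE Control Systems Letters}, vol.~4, pp.~668--673, 2020; arXiv:1903.07552.
\bibitem{FK} H. Furstenberg and H. Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol.~31, pp.~457--469, 1960.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
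\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, pp.~413--436, 2004.
\bibitem{Pastur} L. A. Pastur, ``Spectral properties of disordered systems in the one-body approximation,'' \emph{Comm. Math. Phys.}, vol.~75, pp.~179--196, 1980.
\bibitem{BS} M. Bre\v sar and P. \v Semrl, ``On locally linearly dependent operators and derivations,'' \emph{Trans. Amer. Math. Soc.}, vol.~351, pp.~1257--1275, 1999.
\bibitem{Nummelin} E. Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~43, pp.~309--318, 1978.
\bibitem{Cover} T. M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electronic Computers}, vol.~14, pp.~326--334, 1965.
\end{thebibliography}

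\end{document}
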